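# Optimal Generalization Bounds for Fair Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy that looks fair on logged data need not be fair in the population, and generalization bounds link the two. Existing bounds for envy-free and max-min objectives require uniform overlap and degrade quickly when a sensitive group is small. In this paper, we determine how good such bounds can be when the behavioral policy is known. We first give two-sided, data-dependent bounds that need no uniform overlap, no minimum group probability and no minimum sample size. We then characterize the optimal error for every covariate distribution, behavioral policy and policy class. The cost of fairness and of high confidence is identified up to universal constants. The remaining complexity term is identified up to one factor $\log n$, and this factor does occur. Finally, under uniform overlap, we obtain the minimax rate of every class of covariate-based policies up to universal constants.

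## 1 Introduction

Decision rules for lending, hiring or health care are often learned from historical records and must then treat sensitive groups fairly. Frauen, Melnychuk and Feuerriegel (2023) formalized this task through three objectives: the unrestricted policy value, an envy-free objective and a max-min objective. Their Theorem 1 bounds the generalization error of each, uniformly over a policy class $\Pi$.

However, that theorem is weakest for small and rarely treated groups. Suppose that there are $k$ groups of probability at least $\nu$ and that all propensities lie in $[\xi,1-\xi]$. For inverse propensity weighted (IPW) and doubly robust (DR) scores, their fairness bounds at confidence $1-\delta$ have order

$$\frac{R_n(\Pi)}{\nu\xi}+\frac1{\nu^2\xi}\sqrt{\frac{\log(k/\delta)}n},\tag{1}$$

where $R_n(\Pi)$ is the Rademacher complexity. The bounds require $n\gtrsim\log(k/\delta)/\nu^2$, and they are void when propensities approach zero.

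In this paper, we replace (1) by bounds that come with lower bounds against all estimators. The error has two sources.

1. *The complexity of the policy class.* Each policy may be evaluated through a nearby surrogate. This leads to a relaxed Rademacher complexity, which is finite for any overlap.
2. *The confidence required across groups.* The failure probability must be shared among groups that differ in size and overlap. This leads to an allocation problem.

Our **contributions** are the following. (1) We prove generalization bounds for all three objectives without $\nu$, $\xi$ or a condition on $n$ (Theorem 1). (2) We characterize the optimal error at each individual design (Theorem 2). (3) In the model behind (1), we show that the optimal max-min rate is the worst-case Rademacher complexity at sample size $n\nu\xi$ plus $\sqrt{\log(k/\delta)/(n\nu\xi)}$ (Theorem 3).

## 2 Related work

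**Off-policy learning and evaluation:** Kitagawa and Tetenov (2018) and Athey and Wager (2021) bound regret over VC classes under overlap. Jin et al. (2022) remove uniform overlap for the unrestricted value over classes of finite Natarajan dimension. For a single policy, finite-sample optimality is studied by Wang et al. (2017), Ma et al. (2022) and Mou et al. (2023). Our modulus of continuity follows Donoho (1994). Policy-specific weights that trade worst-case bias against noise appear in Kallus (2018). For many linear functionals, Juditsky and Nemirovski (2020) prove near-optimality under spectratopic structure, which a general policy class lacks.

**Fairness in off-policy learning:** Viviano and Bradic (2020), Kim and Zubizarreta (2023) and Bian et al. (2026) give regret bounds under other fairness criteria. Mandal (2026) obtains a group-robust regret bound with statistical term $\tilde O(\sqrt{k\log k/n})$ under uniform overlap. These works allow estimated nuisance functions, which we do not address. The closest result is Theorem 1 of Frauen et al. (2023), which treats the nuisance functions as known.

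**Research gap:** We know of no earlier generalization bound for the envy-free or max-min objective that dispenses with uniform overlap, or that is matched by a lower bound for every policy class.

## 3 Problem setting

We observe $n$ i.i.d. copies of $(X,S,A,Y)$, with covariates $X$, a sensitive attribute $S\in\mathcal S$, an action $A\in\{0,1\}$ and an outcome $Y$. Let $k=|\mathcal S|\ge2$, $p_s=\mathbb P(S=s)>0$, $Z=(X,S)$ and $U=(Z,A)$. A policy is a measurable map $z\mapsto\pi(z)\in[0,1]$. We write $\pi(z,1)=\pi(z)$ and $\pi(z,0)=1-\pi(z)$, and likewise for the behavioral policy $b(z)=\mathbb P(A=1\mid Z=z)$.

**Assumption 1.** (i) $Y=Y(A)$ and $(Y(0),Y(1))\perp A\mid Z$. (ii) $b$ is known and $0<b<1$. (iii) $|Y|\le1$.

A *population* $g$ is either a group $s$ or the whole population, denoted by $*$, with $p_*=1$. Let $P_g$ be the law of $Z$ in $g$, let $n_g$ be the number of observations in $g$, and let $m_g=\lceil np_g\rceil$. With $\mu(u)=\mathbb E[Y\mid U=u]$, the policy value in $g$ is
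$$V_g(\pi)=\mathbb E_{P_g}\sum_a\pi(Z,a)\mu(Z,a).$$
For $\lambda\ge0$, the three objectives are
$$F^{\rm uf}=V_*,\qquad F^\lambda=V_*-\lambda\max_{s,s'}|V_s-V_{s'}|,\qquad F^{\rm mm}=\min_sV_s.$$

Throughout, $0<\delta\le1/12$, and $\lesssim$, $\asymp$ hide only universal constants. For measurability, $\Pi$ is countable (e.g., networks with rational weights) and minimizers are selected measurably.

**Task:** We call $(P_*,b)$ the *design*. Let $\mathcal M(F,\delta)$ be the infimum of all $r$ for which some estimator $\hat F$ satisfies
$$\mathbb P\Big(\sup_{\pi\in\Pi}|\hat F(\pi)-F(\pi)|\le r\Big)\ge1-\delta$$
under every outcome law allowed by Assumption 1. This estimator may be randomized and may know the design. We seek bounds that compete with $\mathcal M(F,\delta)$. We use two-sided errors because a one-sided bound can be made trivial by shifting the estimator.

## 4 Complexity notions for fair off-policy learning

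A *scheme* of size $m$ draws independent $Z_i\sim Q_i$, $i\le m$, and then draws $A_i$ from $b(Z_i)$. Let $Q=\frac1m\sum_iQ_i$, and let $\epsilon_i$ be independent uniform signs. For functions of $(z,a)$, put
$$\langle f,h\rangle=\mathbb E_Q\sum_af(Z,a)h(Z,a),\qquad \|f\|_1=\langle|f|,1\rangle,\qquad \mathcal E(h)=\langle b,h^2\rangle,$$
$$\|h\|_\Pi=\sup_\pi|\langle\pi,h\rangle|,\qquad G(f)=\frac1m\sum_i\epsilon_if(U_i),\qquad R=\mathbb E\sup_\pi\frac1m\sum_i\epsilon_i\pi(Z_i).$$

▪ **Complexity of the class:** Applying IPW to a surrogate $v_\pi$ in place of $\pi$ adds bias but can remove much of the noise.

**Definition 1 (Relaxed complexity).** With the infimum over all families of bounded measurable functions $(v_\pi)_{\pi\in\Pi}$,
$$\Gamma=\inf_v\Big\{\sup_\pi\|\pi-v_\pi\|_1+\mathbb E\sup_\pi G(v_\pi/b)\Big\}.$$

This split is modeled on the Bernoulli theorem of Bednorz and Latała (2014).

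▪ **Cost of confidence:** The next quantity measures how far a change in outcomes that is hard to detect can move a policy value.

**Definition 2 (Modulus).** For $u>0$, let $\omega(u)=\sup\{\|h\|_\Pi:\ |h|\le1,\ \mathcal E(h)\le u\}$.

**Lemma 1.**

(a) $\Gamma\le1$ is attained by a $[0,1]$-valued family. It equals the supremum of its values over finite subclasses.

(b) If all $Q_i$ are point masses, then $R\le\Gamma$.

(c) $\min\{1,\sqrt u\}\le\omega(u)\le1$, and $\omega(u)\le\omega(cu)\le\sqrt c\,\omega(u)$ for $c\ge1$.

(d) For i.i.d. schemes, changing the size from $m$ to any $m'\ge m/2$ at most doubles $\Gamma$ and $R$.

▪ **Combining the groups:** We write $\Gamma_g,\omega_g,R_g$ for the scheme of $m_g$ i.i.d. draws from $P_g$. We write $\hat\Gamma_g,\hat\omega_g,\hat R_g$ for the scheme of point masses at the observed $Z_i$ in $g$. The latter are functions of the data.

**Definition 3 (Confidence terms).**
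$$T_*=\omega_*\Big(\frac{\log(1/\delta)}n\Big),\qquad T_{\mathcal S}=\min\Big\{\max_s\omega_s(t_s/m_s):\ \sum_se^{-t_s}\le\delta\Big\}.$$
The empirical versions $\hat T_*,\hat T_{\mathcal S}$ use $\hat\omega_g$ and $n_g$.

The minimum exists because $\omega$ is continuous and equals $1$ on $[1,\infty)$. For every other quantity $B_g$, we put $B_{\mathcal S}=\max_sB_s$. For all quantities, we put
$$B^{\rm uf}=B_*,\qquad B^\lambda=B_*+2\lambda B_{\mathcal S},\qquad B^{\rm mm}=B_{\mathcal S}.$$
The index ${\rm o}$ ranges over $\{{\rm uf},\lambda,{\rm mm}\}$.

## 5 Framework for optimal generalization

### 5.1 Step 1: Surrogates

In each population $g$, choose a $[0,1]$-valued family $(v_\pi)$ that attains $\hat\Gamma_g$.

### 5.2 Step 2: Confidence allocation

Let $t_*=\log(1/\delta)$, and let $(t_s)$ attain $\hat T_{\mathcal S}$. With $u_g=2t_g/n_g$, set
$$\hat V_g(\pi)=\frac1{n_g}\sum_{i\text{ in }g}\min\Big\{\frac{v_\pi(U_i)}{b(U_i)},\ \frac{\hat\omega_g(u_g)}{u_g}\Big\}Y_i.$$
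If some group is unobserved, set $\hat V_s=\hat\Gamma_s=0$ for all $s$ and $\hat T_{\mathcal S}=1$. Let $\hat F^{\rm o}$ be the plug-in objectives.

### 5.3 Generalization bounds

**Theorem 1 (Generalization bounds).** Let $\hat B_*=10\hat\Gamma_*+22\hat T_*$ and $\hat B_{\mathcal S}=10\hat\Gamma_{\mathcal S}+22\hat T_{\mathcal S}$. Under Assumption 1, for every $n$, the following hold with probability at least $1-\delta$, simultaneously for all $\pi\in\Pi$ and $\lambda\ge0$:

(i) $|\hat F^{\rm uf}(\pi)-F^{\rm uf}(\pi)|\le\hat B_*$.

(ii) $|\hat F^\lambda(\pi)-F^\lambda(\pi)|\le\hat B_*+2\lambda\hat B_{\mathcal S}$.

(iii) $|\hat F^{\rm mm}(\pi)-F^{\rm mm}(\pi)|\le\hat B_{\mathcal S}$.

In particular, a maximizer of $\hat F^{\rm o}$ has regret at most $2\hat B^{\rm o}$. Under uniform overlap, the choice $v_\pi=\pi$ gives $\hat\Gamma_s\le n\hat R_*/(n_s\xi)$, and Cauchy–Schwarz gives $\hat\omega_s(u)\le\sqrt{u/\xi}$. So $\hat B_{\mathcal S}$ is at most a constant times (1) whenever all $n_s\ge n\nu/2$.

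To state optimality, let $M_g=\mathcal M(V_g,1/4)$. This is the optimal error for one population at constant confidence, with no fairness objective.

**Theorem 2 (Optimality at every design).** Statements (i)–(iii) hold for every design and all $\Pi,n,\delta,\lambda$.

(i) $\mathcal M(F^{\rm o},\delta)\asymp M^{\rm o}+T^{\rm o}$.

(ii) $\Gamma_g/\log(2n)\lesssim M_g\lesssim\Gamma_g+\omega_g(1/m_g)$. Consequently,
$$\frac{\Gamma^{\rm o}}{\log(2n)}+T^{\rm o}\ \lesssim\ \mathcal M(F^{\rm o},\delta)\ \lesssim\ \Gamma^{\rm o}+T^{\rm o}.$$

(iii) With probability at least $1-\delta$,
$$\hat B^{\rm o}\lesssim\Gamma^{\rm o}+T^{\rm o}+R^{\rm o}\lesssim\log(2n)\,\mathcal M(F^{\rm o},\delta)+R^{\rm o}.$$

(iv) The logarithm in (ii) is sharp. For infinitely many $n$, there are a design and a finite class with $\Gamma_*\gtrsim M_*\log n$.

By (i), the max-min objective is as hard as its hardest group, plus the explicit term $T_{\mathcal S}$. The term $R^{\rm o}$ in (iii) is what our estimator pays for not knowing the covariate law. It involves no propensities.

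Now consider the model behind (1). Let $\mathfrak R_\ell=\sup_{x_1,\dots,x_\ell}\mathbb E\sup_\pi\frac1\ell\sum_i\epsilon_i\pi(x_i)$, and put
$$\rho_*=\min\Big\{1,\ \mathfrak R_{\lceil n\xi\rceil}+\sqrt{\tfrac{\log(1/\delta)}{n\xi}}\Big\},\qquad \rho_{\mathcal S}=\min\Big\{1,\ \mathfrak R_{\lceil n\nu\xi\rceil}+\sqrt{\tfrac{\log(k/\delta)}{n\nu\xi}}\Big\}.$$

**Theorem 3 (Minimax rates under overlap).** Let $\Pi$ be any class of policies that depend only on $x$. Let $0<\nu\le1/k$ and $0<\xi\le1/2$. With the supremum over designs satisfying $p_s\ge\nu$ and $\xi\le b\le1-\xi$,
$$\sup\mathcal M(F^{\rm o},\delta)\asymp\rho^{\rm o}.$$
The rate is attained by $\hat F^{\rm o}$. It is also attained by the direct, IPW and DR estimators of Frauen et al. (2023), with true nuisance functions and values truncated to $[-1,1]$. The lower bound holds even when $X\perp S$, so that every policy is action fair in their sense.

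For a class of VC dimension $d$ and small $\varepsilon$, bound (1) needs
$$n\gtrsim\frac d{\nu^2\xi^2\varepsilon^2}+\frac{\log(k/\delta)}{\nu^4\xi^2\varepsilon^2}$$
to reach max-min error $\varepsilon$. By Theorem 3, the necessary and sufficient order is $(d+\log(k/\delta))/(\nu\xi\varepsilon^2)$.

**Conclusion:** We determined the generalization error of fair off-policy learning up to constants under overlap, and up to a sharp logarithm at each design without it. The results assume a known behavioral policy. The lower bounds concern uniform evaluation rather than regret, and we make no claim of computational efficiency.

## A Proofs

We use McDiarmid's inequality and the Chernoff bound $\mathbb P(N<\mathbb EN/2)\le e^{-\mathbb EN/8}$ for binomial $N$. We also use four published results.

**(T1)** (Ledoux and Talagrand, 1991.) For independent $\zeta_i$ and either sign, $\mathbb E\sup_f\pm\sum_i(f(\zeta_i)-\mathbb Ef(\zeta_i))\le2\,\mathbb E\sup_f\sum_i\epsilon_if(\zeta_i)$. Applying a 1-Lipschitz map to each coordinate does not increase $\mathbb E\sup_x\sum_i\epsilon_ix_i$.

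**(T2)** (Klein and Rio, 2005.) Let $W$ be a countable supremum of sums $\sum_if_i(\zeta_i)$ with independent $\zeta_i$, centered summands bounded by $B$, and variance at most $\sigma^2$. Then $\mathbb P(W\ge\mathbb EW+x)\le\exp(-x^2/(2\sigma^2+4B\,\mathbb EW+3Bx))$. Hence $W\le2\,\mathbb EW+\sigma\sqrt{2t}+4Bt$ with probability at least $1-e^{-t}$.

**(T3)** (Mossel et al., 2013, with exponents $-1$ and $1/2$.) On a product probability space, let the Markov operator $\mathsf N$ keep each coordinate with probability $1/4$ and resample it otherwise. Then $\mathbb E[1/\mathsf Nf]\le(\mathbb E\sqrt f)^{-2}$ for bounded $f\ge0$. The statement passes from finite to general spaces by approximation.

**(T4)** (Latała and Oleszkiewicz, 1994.) In any normed space, $\mathbb E\|\sum_i\epsilon_ix_i\|^2\le2(\mathbb E\|\sum_i\epsilon_ix_i\|)^2$.

### A.1 Proof of Lemma 1

(a) The choice $v=0$ gives $\Gamma\le1$. By (T1), projecting $v$ onto $[0,1]$ increases neither term of the objective. The $[0,1]$-valued families form a compact set in the product of the weak $L_2$ topologies. For a finite subclass, the objective is convex and norm-continuous, hence weakly lower semicontinuous.

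Let $\gamma$ be the supremum of its minima over finite subclasses. The sublevel sets at level $\gamma$ are closed and have the finite intersection property. By monotone convergence, a point in their intersection has objective at most $\gamma$ for all of $\Pi$. Clearly $\gamma\le\Gamma$.

(b) We have $v(Z,a)=\mathbb E[\mathbb 1\{A=a\}v(U)/b(U)\mid Z]$. So, for any scheme, Jensen's inequality and (T1) give
$$\mathbb E\sup_\pi\frac1m\sum_i\epsilon_iv_\pi(Z_i,a)\le\mathbb E\sup_\pi G(v_\pi/b).\tag{2}$$
For point masses, replacing $v_\pi$ by $\pi$ on the left costs at most $\sup_\pi\|\pi-v_\pi\|_1$.

(c) Take $h\equiv\min\{1,\sqrt u\}$ for the lower bound. Replace $h$ by $h/\sqrt c$ for the last inequality. The others are immediate.

(d) By Jensen's inequality, an expected supremum of sums of $m$ centered i.i.d. terms is nondecreasing in $m$. Divided by $m$, it is nonincreasing, by averaging over leave-one-out sums. ∎

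### A.2 Auxiliary lemmas

**Lemma 2 (Capped surrogates).** Fix a scheme with independent pairs $(U_i,Y_i)$, where $|Y_i|\le1$ and $\mathbb E[Y_i\mid U_i]=\mu(U_i)$. Let $t>0$, $u=t/m$, $\omega=\omega(u)$ and $\Lambda=\omega/u$. Let $w_\pi=\min\{v_\pi/b,\Lambda\}$, with $v$ from Lemma 1(a). With probability at least $1-2e^{-t}$,
$$\sup_\pi\Big|\frac1m\sum_iw_\pi(U_i)Y_i-\langle\pi,\mu\rangle\Big|\le6\Gamma+11\omega.$$

*Proof.* Let $h_\pi=\min\{1,\pi/(\Lambda b)\}$, so that $\langle\pi,h_\pi\rangle\ge\Lambda\mathcal E(h_\pi)$. If $\mathcal E(h_\pi)>u$, Lemma 1(c) would give $\langle\pi,h_\pi\rangle\le\omega\sqrt{\mathcal E(h_\pi)/u}<\Lambda\mathcal E(h_\pi)$, a contradiction. Hence
$$\mathcal E(h_\pi)\le u,\qquad\langle\pi,h_\pi\rangle\le\omega.\tag{3}$$
The function $\pi-\Lambda bh_\pi$ lies in $[0,\pi]$ and vanishes unless $h_\pi=1$. So its $L_1$ norm is at most $\omega$. Also $\|b(w_\pi-\Lambda h_\pi)\|_1\le\|v_\pi-\pi\|_1\le\Gamma$. The bias is therefore at most $\omega+\Gamma$, and
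$$\mathcal E(w_\pi)\le\Lambda^2u+2\Lambda\Gamma=\Lambda(\omega+2\Gamma).$$
By (T1), each one-sided supremum of the centered averages has mean at most $2\Gamma$. By (T2), each is at most
$$4\Gamma+\sqrt{2\omega(\omega+2\Gamma)}+8\omega\le5\Gamma+10\omega$$
with probability at least $1-e^{-t}$. ∎

For $|h|\le1$, let $\mathsf P_h$ be the law of one observation under the given design, with $Y\in\{\pm1\}$ of conditional mean $h(U)$. Its density with respect to $\mathsf P_0$ is $1+Yh(U)$. The $n$-sample likelihood ratios $\mathcal L_h$ thus satisfy
$$\mathbb E_0[\mathcal L_h\mathcal L_{h'}]=(1+\mathbb E[h(U)h'(U)])^n,\qquad\mathbb E_0\mathcal L_h^2\le e^{m_g\mathcal E_g(h)}\ \text{ if }h=0\text{ outside }g,\tag{4}$$
where $\mathcal E_g$ refers to $P_g$. The random seed of an estimator is treated as part of the data.

The next lemma is the main step of the lower bound. Zadik (2026) and Liu and Zadik (2026) relate widths to Bayesian estimation across noise levels. Here the noise level is fixed, and we iterate posterior means.

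**Lemma 3 (Complexity lower bound).** $\Gamma_g\le(12\lceil\log_3m_g\rceil+18)M_g$.

*Proof.* Work with the scheme of $m=m_g$ draws from $P_g$, and extend functions by zero outside $g$. By Lemma 1(a), we may take $\Pi$ finite. Fix $r>M_g$ and an estimator $\tilde V$ that *succeeds*, meaning that it has uniform error at most $r$, with probability at least $3/4$.

Let $\Xi=(\epsilon_i,U_i)_{i\le m}$. Consider random functions $H$, coupled with $\Xi$, that take values in the convex hull of finitely many functions bounded by $1$. Call $H$ *calibrated* if $\mathbb E[G(f)\mid H]=\langle bf,H\rangle$ for all bounded $f$.

*Step 1: some calibrated $H_0$ has $\mathbb E\|H_0\|_\Pi\ge\Gamma_g/2$.* The objective in Definition 1 is the maximum, over probability vectors $\alpha$ and $\tau(\Xi)$ on $\Pi$, of
$$\sum_\pi\big(\alpha_\pi\|\pi-v_\pi\|_1+\mathbb E[\tau_\pi G(v_\pi/b)]\big).$$
This expression is convex and continuous in $v$. It is affine and weak-* continuous in $(\alpha,\tau)$, which ranges over a weak-* compact convex set. By Sion's minimax theorem, for some $(\alpha,\tau)$ its infimum over $v$ equals $\Gamma_g$.

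Put $\gamma_\pi(u)=\frac1m\sum_i\mathbb E[\epsilon_i\tau_\pi\mid U_i=u]$, so that $\mathbb E[\tau_\pi G(v/b)]=\langle v,\gamma_\pi\rangle$. Since the infimum is finite, $|\gamma_\pi|\le\alpha_\pi$ almost everywhere. The infimum is then attained at $v_\pi=\pi$, so $\Gamma_g=\sum_\pi\langle\pi,\gamma_\pi\rangle$.

Given $\Xi$, draw $\tilde\pi$ from $(\alpha+\tau(\Xi))/2$. Let $q_\pi=\mathbb P(\tilde\pi=\pi)\ge\alpha_\pi/2$ and $H_0=\gamma_{\tilde\pi}/(2q_{\tilde\pi})$. Then $|H_0|\le1$. As $\mathbb EG(f)=0$, we have $\mathbb E[G(f)\mid\tilde\pi]=\langle bf,H_0\rangle$. Finally, $\mathbb E\langle\tilde\pi,H_0\rangle=\Gamma_g/2$.

*Step 2: contraction.* Let $H$ be calibrated. Given $(H,\Xi)$, draw a data set $D$ from $\mathsf P_{H/3}^n$ conditioned on the success of $\tilde V$. Set $H'=\mathbb E[H\mid D]$. Then $\mathbb E[G(f)\mid D]=\langle bf,H'\rangle$, so $H'$ is calibrated. Both $\langle\pi,H\rangle$ and its conditional mean $\langle\pi,H'\rangle$ lie within $3r$ of $3\tilde V(\pi)$. Thus
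$$\|H-H'\|_\Pi\le6r.$$

Let $\phi(D,\Xi)=mG(H')-\frac23m\mathcal E(H')$. Conditioning on $D$ gives $\mathbb E\phi=\frac13m\,\mathbb E\mathcal E(H')$. Since $\cosh x\le1+\frac23x^2$ on $[-1,1]$, the mean of $e^\phi$ under the product law $\mathsf P_0^n\otimes\mathbb P_\Xi$ is at most $1$. The Donsker–Varadhan inequality and data processing give
$$\tfrac13m\,\mathbb E\mathcal E(H')\le{\rm KL}(\mathbb P_{D,\Xi}\,\|\,\mathsf P_0^n\otimes\mathbb P_\Xi)\le\mathbb E\,{\rm KL}(\mathbb P_{D\mid H}\,\|\,\mathsf P_0^n).$$
A KL divergence is at most the logarithm of the second moment of the likelihood ratio. Conditioning on success multiplies that ratio by at most $4/3$. By (4), the right side is at most $\frac19m\,\mathbb E\mathcal E(H)+2\log\frac43$. Therefore
$$m\,\mathbb E\mathcal E(H')\le\tfrac13m\,\mathbb E\mathcal E(H)+3.$$
Start from $H_0$, for which $\mathcal E(H_0)\le1$, and iterate $J=\lceil\log_3m\rceil$ times. The result $H_J$ satisfies $m\,\mathbb E\mathcal E(H_J)\le11/2$ and $\mathbb E\|H_0\|_\Pi\le6Jr+\mathbb E\|H_J\|_\Pi$.

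*Step 3: two points.* Suppose $|h|\le1$ and $m\mathcal E(h)\le1/2$. By (4), the total variation distance between $\mathsf P_h^n$ and $\mathsf P_0^n$ is at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. The two success events then intersect, so $\|h\|_\Pi\le2r$. By scaling, $\|h\|_\Pi\le2r(1+\sqrt{2m\mathcal E(h)})$ for all $|h|\le1$. Hence $\mathbb E\|H_J\|_\Pi\le2r(1+\sqrt{11})\le9r$, and $\Gamma_g\le(12J+18)r$. ∎

The next lemma raises the confidence of an arbitrary estimator at an additive cost. It combines reverse hypercontractivity, used to enlarge success events by Liu et al. (2020), with minimum-distance selection (Devroye and Lugosi, 2001).

**Lemma 4 (Additive cost of confidence).** For $t\ge1$, some estimator of $V_g$ that knows the design has uniform error $\lesssim M_g+\omega_g(t/m_g)$ with probability at least $1-11e^{-t}$.

*Proof.* Write $\omega=\omega_g(t/m_g)$. If $t>m_g/32$, then $\omega\ge1/6$ and the zero estimator suffices. Otherwise $np_g\ge m_g/2\ge16t$. Fix an estimator $\tilde V$ with error at most $r=M_g+\omega$ at confidence $3/4$.

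Round the outcomes randomly to $\pm1$, preserving their means. Hold out each observation with probability $1/2$ and replace it by a fresh draw from $\mathsf P_0$. The resulting sample $D$ has law $\mathsf P_h^n$ with $h=\mu/2$.

*Candidates.* Keep each entry of $D$ with probability $1/7$ and otherwise redraw it from $\mathsf P_0$. This yields the law $\mathsf P_{\mu/14}^n$. Apply $14\tilde V$ and truncate to $[-1,1]$. Call the output *good* if it is uniformly within $14r$ of $V_g$.

Since $\mathsf P_0=(\mathsf P_h+\mathsf P_{-h})/2$, this perturbation equals the following two-stage one. First keep each entry with probability $1/4$, else redraw it from $\mathsf P_h$. Then keep it with probability $4/7$, else redraw it from $\mathsf P_{-h}$. So $\mathbb P(\text{good}\mid D)=\mathsf Nf(D)$, where $f\in[0,1]$ is the probability of a good output given the first stage. We have $\mathbb Ef\ge3/4$, so (T3) gives $\mathbb E[1/\mathsf Nf]\le2$.

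Repeat the perturbation $N=\lceil e^t\rceil$ times, independently given $D$, to obtain $\theta_1,\dots,\theta_N$. The probability that none is good is
$$\mathbb E(1-\mathsf Nf)^N\le\mathbb E[1/\mathsf Nf]/N\le2e^{-t}.$$

*Selection.* For each pair, choose $\pi_{jl}=\pi_{lj}$ at which $|\theta_j-\theta_l|$ is at least half its supremum. Except with probability $e^{-np_g/16}\le e^{-t}$, at least $m_g/8$ held-out observations lie in $g$. Given the held-out indices and their group labels, these observations are i.i.d. and independent of the candidates.

Apply Lemma 2 at level $3t$ to each singleton $\{\pi_{jl}\}$, for which $\Gamma=0$. Except with probability $2N^2e^{-3t}\le8e^{-t}$, this gives estimates $y_{jl}=y_{lj}$ within $55\omega$ of $V_g(\pi_{jl})$. Output the $\theta_j$ that minimizes $\max_l|\theta_j(\pi_{jl})-y_{jl}|$. A good candidate has criterion at most $14r+55\omega$. So the output is uniformly within $4(14r+55\omega)$ of it. ∎

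**Lemma 5 (Empirical complexities).** Let $\Gamma,\omega,R$ belong to an i.i.d. scheme of size $m$, and let $\hat\Gamma,\hat\omega$ belong to the point masses at its draws $Z_i$. Let $u=t/m>0$. With probability at least $1-2e^{-t}$, we have $\hat\Gamma+\hat\omega(u)\lesssim\Gamma+\omega(u)+R$.

*Proof.* We may assume $u\le1$, so that $\sqrt u\le\omega(u)$. With $v$ from Lemma 1(a),
$$\hat\Gamma\le\Psi:=\sup_\pi\frac1m\sum_{i,a}|\pi-v_\pi|(Z_i,a)+\mathbb E\Big[\sup_\pi G(v_\pi/b)\,\Big|\,Z_{1:m}\Big].$$
By (T1) and (2), $\mathbb E\Psi\le\Gamma+4(R+\Gamma)$. Since $\mathbb E[1/b(U)\mid Z]=2$, changing one $Z_i$ changes $\Psi$ by at most $6/m$. So $\hat\Gamma\le5\Gamma+4R+5\sqrt u$, except with probability $e^{-t}$.

With $\Lambda=\omega(u)/u$, define
$$\phi_\pi(z)=\sum_a\max_{0\le y\le1}\big\{\pi(z,a)y-\tfrac\Lambda2b(z,a)y^2\big\}\in[0,1].$$
Taking $y=|h(z,a)|$ shows that $\hat\omega(u)\le\Lambda u/2+\sup_\pi\frac1m\sum_i\phi_\pi(Z_i)$. The maximizing $y$ is $h_\pi(z,a)$, so $\mathbb E\phi_\pi\le\omega(u)$ by (3). Moreover, $\phi_\pi(z)$ is 1-Lipschitz in $\pi(z)$, because its two summands have slopes in $[0,1]$ and $[-1,0]$. By (T1) and McDiarmid's inequality, $\hat\omega(u)\le\frac32\omega(u)+2R+\sqrt u$, except with probability $e^{-t}$. ∎

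### A.3 Proof of Theorem 1

We show that $|\hat V_s-V_s|\le\hat B_{\mathcal S}$ for all $s$ and $\pi$, except with probability $4\delta^2$. This is trivial if a group is unobserved, so assume that all $n_s\ge1$. Let $\bar V_s(\pi)$ be the average of $\sum_a\pi(Z_i,a)\mu(Z_i,a)$ over group $s$.

Condition on all $Z_i$, which fixes the surrogates and the $t_s$. Lemma 2 at level $2t_s$ gives
$$\sup_\pi|\hat V_s-\bar V_s|\le6\hat\Gamma_s+11\sqrt2\,\hat T_{\mathcal S}\quad\text{for all }s,$$
except with probability $2\sum_se^{-2t_s}\le2\delta^2$.

Next, condition only on the group labels. Define $u_0$ by $\sum_se^{-n_su_0}=\delta$. Every feasible allocation has $t_s\ge n_su_0$ for some $s$, so $\hat T_{\mathcal S}\ge\min\{1,\sqrt{u_0}\}$. By (T1), each variable $\sup_\pi\pm(\bar V_s-V_s)-4\hat R_s$ has nonpositive mean. It has bounded differences $6/n_s$, so it exceeds $6\sqrt{u_0}$ with probability at most $e^{-2n_su_0}$. Using $|\bar V_s-V_s|\le2$ and Lemma 1(b), we get
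$$\sup_\pi|\bar V_s-V_s|\le4\hat\Gamma_s+6\hat T_{\mathcal S}\quad\text{for all }s,$$
except with probability $2\delta^2$. Adding the two bounds proves the claim.

The same argument, with the whole sample as one group, gives $|\hat V_*-V_*|\le\hat B_*$. The total failure probability is at most $8\delta^2\le\delta$. The minimum and the range of a vector are 1- and 2-Lipschitz in the maximum norm, so (i)–(iii) follow. ∎

### A.4 Proof of Theorem 2

Here $t_*=\log(1/\delta)$ and $(t_s)$ attains $T_{\mathcal S}$. Note that all $t_g>2$.

**Proof of (i).** For the upper bound, apply Lemma 4 to each $g$ at level $3t_g$ and plug in. The failure probability is at most $22\delta^3\le\delta$.

For the lower bound, let $\tilde F$ have error at most $r$ at confidence $1-\delta$. The objective $F^{\rm uf}$ is the case $\lambda=0$.

*The term $M^{\rm o}$.* Overwriting the outcomes of some groups by constants produces a sample with the same design. If all groups except $s$ receive outcome $1$, then
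$$F^{\rm mm}=V_s,\qquad F^\lambda=(p_s+\lambda)V_s+1-p_s-\lambda.\tag{5}$$
This gives $M_s\le r$ and $\lambda M_s\le r$, respectively. For $F^\lambda$, it also gives an estimate of $p_sV_s$ within $r$.

Now give two groups $s_0,s_1$ the outcomes $-1$ and $1$. The envy then equals $2$, so $F^\lambda$ is $\sum_{s\ne s_0,s_1}p_sV_s$ plus a known constant. Adding the estimates of this sum, of $p_{s_0}V_{s_0}$ and of $p_{s_1}V_{s_1}$ gives $M_*\le3r$, since $3\delta\le1/4$.

*The term $T^{\rm o}$.* We use the mixture method (Ingster and Suslina, 2003) with unequal weights. Under $\mathsf P_0$, the objective vanishes. Let $0\le h\le1$ be supported on some $g\in\mathcal G$. Under $\mathsf P_{-h}$, the objective is at most $-c\langle\pi,h\rangle$, computed under $P_g$, in each of these cases:

- $F^{\rm mm}$, with $\mathcal G=\mathcal S$ and $c=1$;
- $F^\lambda$, with $\mathcal G=\{*\}$ and $c=1$;
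- $F^\lambda$, with $\mathcal G=\mathcal S$ and $c=\lambda>0$.

Put $r'=r/c$. We show that the corresponding $T$ is at most $4r'$, and may assume $r'<1/2$. Let
$$\kappa_g=\inf\{m_g\mathcal E_g(h):\ 0\le h\le1,\ \|h\|_\Pi>2r'\}\le m_g,\qquad W=\sum_{g\in\mathcal G}e^{-\kappa_g}.$$
Choose $h_g$ within $\eta$ of the infimum, and mix the laws $\mathsf P^n_{-h_g}$ with weights $e^{-\kappa_g}/W$. The $h_g$ have disjoint supports. So by (4), the likelihood ratio of the mixture has second moment at most $1+e^\eta/W$.

The event $\{\sup_\pi|\tilde F|>r\}$ has probability at most $\delta$ under $\mathsf P_0^n$ and at least $1-\delta$ under the mixture. Cauchy–Schwarz and $\eta\downarrow0$ give $(1-\delta)^2\le\delta(1+1/W)$, so $W\le2\delta$. Thus all $\kappa_g>0$ and $\sum_ge^{-2\kappa_g}\le\delta$, which makes $(2\kappa_g)$ a feasible allocation. Replacing $h$ by $|h|$ does not decrease $\|h\|_\Pi$, so
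$$\omega_g(2\kappa_g/m_g)\le2\,\omega_g(\kappa_g/(2m_g))\le4r'.$$

**Proof of (ii).** The lower bound on $M_g$ is Lemma 3. The upper bound is trivial if $np_g<16$. Otherwise, $n_g\ge np_g/2$, and hence $n_g\ge m_g/2$, except with probability $e^{-2}$. Given $n_g$, apply Lemma 2 to the i.i.d. scheme with $t=3$, and use Lemma 1(c,d). The failure probability is at most $e^{-2}+2e^{-3}<1/4$. The displayed bounds now follow from (i).

**Proof of (iii).** If $T_{\mathcal S}\ge1/6$, then $\hat B_{\mathcal S}\le32\lesssim T_{\mathcal S}$. Otherwise $2<t_s<m_s/36$ for all $s$, and $n_s\ge m_s/2$ except with probability $e^{-m_s/16}\le e^{-2t_s}$. Given the labels, apply Lemma 5 at level $2t_s$ and then Lemma 1(c,d). Since $(t_s)$ is feasible for $\hat T_{\mathcal S}$, we obtain
$$\hat B_{\mathcal S}\lesssim\Gamma_{\mathcal S}+T_{\mathcal S}+R_{\mathcal S}.$$
For $\hat B_*$, apply Lemma 5 directly at level $2t_*$. The total failure probability is at most $5\delta^2\le\delta$. The second inequality follows from (ii).

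**Proof of (iv).** We build a tree of policies in which each of $L$ levels adds the same amount to $\Gamma_*$. A nonlinear estimator can discard all but a few branches by estimating signal strength. That this takes fewer samples than estimating the signal is an idea also used by Kong and Valiant (2018).

*Construction.* Let $K$ be a large universal integer and let $L\to\infty$. Put $d_j=K^{L+j}$ for $1\le j\le L$ and $n=\sum_jd_j$. Then $L\asymp\log n$ and $\sqrt n\le d_1$.

The covariate $X$ consists of one of $n$ equally likely *cells* $(j,c)$, with level $j$ and $c\le d_j$, together with independent uniform signs $\chi_\beta$, $\beta\in\{0,1\}^{j-1}$. Let $S$ be independent of $X$, and let $b\equiv1/2$.

A *node* of depth $i$ is a sequence $\alpha=(\sigma^1,\dots,\sigma^i)$ with $\sigma^j\in\{\pm1\}^{d_j}$. There are at most $4^{d_i}$ such nodes. We write $\alpha|i'$ for the prefix of depth $i'$. For every cell $(j,c)$, assign a bit to every node of depth $1\le i<j$. Let $\beta_{jc}(\alpha)$ be the word formed by the bits of $\alpha|1,\dots,\alpha|i$. Below, $(j,l)$ ranges over pairs with $l\ge1$ and $2l<j\le L$. We require:

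(C) Two nodes of depth $j-l$ with different prefixes of depth $j-2l$ have the same word in at most $2^{-l}d_j$ cells of level $j$.

With independent uniform bits, two such words agree with probability at most $2^{-l-1}$, independently across cells. By the Chernoff bound, (C) fails with probability at most $\sum_{j,l}16^{d_{j-l}}\exp(-2^{-l}d_j/6)$. As $d_j=K^ld_{j-l}$, this is below $1$ for large $K$. Fix bits that satisfy (C).

For each node $\sigma$ of depth $L$, define a policy on the cell $(j,c)$ by
$$\pi_\sigma(X)=\frac12+\frac{d_1}{2d_j}\,\sigma^j_c\,\chi_{\beta_{jc}(\sigma|j-1)}.$$

*Lower bound on $\Gamma_*$.* Choose $\sigma$ level by level. Let $\sigma^j_c$ be the sign of
$$\sum_{i\text{ in cell }(j,c)}\epsilon_i(2A_i-1)\chi_{\beta_{jc}(\sigma|j-1)}(X_i),$$
with ties broken by fair coins. Given $U_{1:n}$, the result $\sigma$ is uniform, so it is independent of $U_{1:n}$. Thus $\mathbb EG((\pi_\sigma-v_{\pi_\sigma})/b)\le\sup_\pi\|\pi-v_\pi\|_1$ for every family $v$. Each cell contains exactly one observation with probability at least $1/e$. Hence
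$$\Gamma_*\ge\mathbb EG(\pi_\sigma/b)\ge Ld_1/(en).$$

*Upper bound on $M_*$.* It remains to show $M_*\lesssim d_1/n$. Put $y=(2A-1)Y$ and $a_{jc\beta}=\mathbb E[y\chi_\beta\mid\text{cell }(j,c)]$. Bessel's inequality gives $\sum_\beta a_{jc\beta}^2\le1$. We have
$$V_*(\pi_\sigma)=\mathbb EY+\frac{d_1}n\sum_j\theta_j(\sigma),\qquad\theta_j(\sigma)=\frac1{d_j}\sum_c\sigma^j_c\,a_{jc\beta_{jc}(\sigma|j-1)}\in[-1,1].$$
The sample mean estimates $\mathbb EY$ within $3/\sqrt n\le3d_1/n$ with probability at least $8/9$. It therefore suffices to estimate $\sum_j\theta_j$ uniformly within $O(1)$, with probability tending to one.

For a node $\alpha$ of depth $j-l$, let
$$e_j(\alpha)=\frac1{d_j}\sum_c\ \sum_{\beta\text{ extending }\beta_{jc}(\alpha)}a_{jc\beta}^2.$$
Then $\theta_j(\sigma)^2\le e_j(\sigma|j-l)$. Call $\alpha$ *heavy* for $(j,l)$ if $e_j(\alpha)\ge2\cdot2^{-l/2}$.

Suppose that $N=\lceil2^{l/2}\rceil$ heavy nodes had distinct prefixes of depth $j-2l$. Give each pair $(c,\beta)$ the mass $a_{jc\beta}^2/d_j$, so that each cell has mass at most $1/d_j$. Bonferroni's inequality and (C) would give $1\ge2x-x^2/2$ with $x=N2^{-l/2}\in[1,2]$, which is false. So the set $\mathcal H$ of all depth-$(j-2l)$ prefixes of heavy nodes, over all $(j,l)$, has size at most $L^22^L$. This set is not random.

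Condition on the levels of the observations. With probability tending to one, every level $j$ receives between $d_j/2$ and $2d_j$ of them. A given cell then receives at least two with a known probability $q_j\gtrsim1$. Using the first two observations in each such cell, set
$$\hat e_j(\alpha)=\frac1{q_jd_j}\sum_cyy'\sum_{\beta\text{ extending }\beta_{jc}(\alpha)}\chi_\beta\chi'_\beta.$$
This estimator is unbiased. One observation affects at most two cells, so it changes $\hat e_j(\alpha)$ by $O(2^l/d_j)$. By McDiarmid's inequality, $|\hat e_j(\alpha)-e_j(\alpha)|>2^{-l/2}$ has probability at most $2\exp(-c_08^{-l}d_j)$, with $c_0>0$ universal. For large $K$, the union bound over all $(j,l,\alpha)$ is at most $2L^2e^{-d_1}$.

*Flag* the prefix $\alpha|j-2l$ whenever $\hat e_j(\alpha)>3\cdot2^{-l/2}$. Outside the exceptional event, all flagged nodes lie in $\mathcal H$. Given $\sigma$, let $i$ be the depth of its deepest flagged prefix, or $0$ if there is none.

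- For $j\le i$, estimate $\theta_j(\sigma)$ by the mean of $y\sigma^j_c\chi_{\beta_{jc}(\sigma|j-1)}$ over the observations at level $j$. This depends only on $\sigma|j$, which is a prefix of a node in $\mathcal H$. By Hoeffding's inequality, all these errors are at most $1/L$, except with probability $2L^32^Le^{-d_1/(4L^2)}\to0$.
- For $j>i$, estimate $\theta_j(\sigma)$ by $0$. If $j\ge i+3$, put $l=\lfloor(j-i-1)/2\rfloor$. The prefix $\sigma|j-2l$ is not flagged, so $e_j(\sigma|j-l)\le4\cdot2^{-l/2}$ and $|\theta_j(\sigma)|\le2\cdot2^{-l/4}$.

The total error is at most $1+2+4\sum_{l\ge1}2^{-l/4}=O(1)$. ∎

### A.5 Proof of Theorem 3

**Upper bound.** We treat the groups. The whole population is the same argument with $\nu=k=1$. Let $t=\log(6k/\delta)$ and $\ell=\lceil n\nu\xi\rceil$. We may assume $n\nu\xi\ge8t$. Otherwise $\rho_{\mathcal S}\gtrsim1$, and the claim follows from truncation or from $\hat B_{\mathcal S}\le32$.

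Except with probability $ke^{-t}$, all $n_s\ge n\nu/2$. Condition on the labels and fix a group of size $m$. Then $\ell\le4m\xi$.

The function $f(N)=N\mathfrak R_N$ is nondecreasing and subadditive. The vector with entries $a_i=\xi/b(U_i)\in[0,1]$ is a convex combination of 0/1 vectors with at most $\lceil\sum_ia_i\rceil$ ones. Therefore
$$\mathbb E_\epsilon\sup_\pi\sum_i\epsilon_ia_i\pi(X_i)\le f\Big(\Big\lceil\sum_ia_i\Big\rceil\Big)\le\Big(\ell+\sum_ia_i\Big)\mathfrak R_\ell.$$
Since $\mathbb E[a_i\mid Z_i]=2\xi$, it follows that
$$\mathbb E\Big[\sup_\pi\frac1m\sum_i\frac{\epsilon_i\pi(X_i)}{b(U_i)}\,\Big|\,Z_{1:m}\Big]\le6\mathfrak R_\ell.\tag{6}$$
Taking $v_\pi=\pi$ gives $\hat\Gamma_s\le6\mathfrak R_\ell$. Equal $t_s$ give $\hat T_{\mathcal S}\le\sqrt{2\log(k/\delta)/(n\nu\xi)}$. By Section A.3, $\hat F^{\rm o}$ attains the rate with failure probability at most $8\delta^2+\delta/6\le\delta$.

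The estimators of Frauen et al. average one of the scores
$$\sum_a\pi(Z,a)\mu(Z,a),\qquad\frac{\pi(U)}{b(U)}Y,\qquad\sum_a\pi(Z,a)\mu(Z,a)+\frac{\pi(U)}{b(U)}(Y-\mu(U))$$
over the group. Each score is unbiased and affine in $\pi(X)$. Both the score and its slope are bounded by $4/b(U)$, and $\mathbb E[b(U)^{-2}\mid Z]\le2/\xi$. By (T1), (6) and (T2), the uniform error is
$$\lesssim\mathfrak R_\ell+\sqrt{t/(m\xi)}+t/(m\xi)\lesssim\rho_{\mathcal S},$$
except with probability $2e^{-t}$. The failure probability over all groups is at most $3ke^{-t}=\delta/2$.

**Lower bound.** It suffices to obtain each term of $\rho^{\rm o}$ at some design. Throughout, $k-1$ groups have probability $\nu$, and $X\perp S$.

*Confidence terms.* Let $X$ be a constant $x$. Fix $\pi\in\Pi$, and give propensity $\xi$ to an action $a$ with $\pi(x,a)\ge1/2$. Taking $h$ supported on this action gives $\omega_g(u)\ge\frac12\min\{1,\sqrt{u/\xi}\}$. Every feasible allocation has $t_s\ge\log((k-1)/\delta)$ for some group of probability $\nu$. Both square-root terms now follow from Theorem 2(i).

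*Complexity terms.* Let $g$ be $*$ or a group of probability $\nu$. Put $\ell=\lceil np_g\xi\rceil$ and $N=4\ell$. Fix points $x_1,\dots,x_N$, possibly repeated, and draw independent uniform signs $\sigma_1,\dots,\sigma_N$.

Each observation has a hidden uniform index $I$, covariate $X=x_I$ and propensity $\xi$. Inside $g$, let $Y(1)=\sigma_I$ and $Y(0)=0$. Outside $g$, let both outcomes be $1$. Then $V_g(\pi)=\frac1N\sum_i\sigma_i\pi(x_i)$. If $g=*$, all groups have equal values, so $F^\lambda=V_*$. Otherwise (5) applies. In both cases it suffices to bound the error for $V_g$ from below.

Reveal the hidden indices to the estimator, and let $O$ be the set of indices whose sign appears in the data. The set $O$ is independent of $\sigma$, and it contains each index with the same probability, which is at most $1/4$. Let
$$W=\sup_\pi\Big|\frac1N\sum_{i\notin O}\sigma_i\pi(x_i)\Big|,$$
and let $W_0$ be the same quantity with all indices included. Jensen's inequality and (T4) give $\mathbb EW\ge\frac34\mathbb EW_0$ and $\mathbb EW^2\le\mathbb EW_0^2\le2(\mathbb EW_0)^2$. By the Paley–Zygmund inequality,
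$$\mathbb P\big(W\ge\tfrac3{20}\mathbb EW_0\big)\ge\tfrac{16}{25}\cdot\tfrac9{32}=0.18.$$

Flipping all unseen signs leaves the data and $W$ unchanged, and the error is at least $W$ for one of the two sign vectors. So every estimator has error at least $\frac3{20}\mathbb EW_0$ with probability at least $0.09>\delta$, on average over $\sigma$ and hence for some $\sigma$. Finally, the supremum of $\mathbb EW_0$ over the points $x_i$ is at least $\mathfrak R_{4\ell}\ge\mathfrak R_\ell/4$. ∎
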